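# LEAST-ELEMENT FORMULATIONS FOR ALL POLYNOMIALLY SOLVABLE CLASSES OF P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Pang generated a solution of the linear complementarity problem $(q,M)$ from the least element of a polyhedral set, and hence from a linear program. The data in their hypothesis depend on $q$ unless $M$ is a hidden Z-matrix. We remove this dependence for many more matrices by allowing polynomially many additional variables. Consider any class of integer P-matrices on which the problem is solvable in polynomial time. From $M$ alone we construct, in polynomial time, Minkowski matrices $X,Y$ and a matrix $A$ such that, for every real $q$, the solution is a fixed linear image of the least element of $\{v: Xv\ge0,\ Aq+Yv\ge0\}$. The converse also holds. The result covers all positive definite integer matrices. For arbitrary classes of integer matrices, such formulations can be constructed in polynomial time exactly when linear programming formulations with a fixed objective can. For positive semi-definite integer matrices, one linear program of polynomial size, with an objective depending on $q$, gives the whole solution set.

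AMS Subject Classifications: 90C33, 90C05, 90C60, 15B48

Key Words: Linear complementarity, Linear programming, Least elements, Hidden Z-matrices

## 1. INTRODUCTION

This paper concerns the linear complementarity problem $(q,M)$. Given an $n$-vector $q$ and an $n\times n$ matrix $M$, it asks for a vector $x$ with

$$x\ge0,\qquad q+Mx\ge0,\qquad x^T(q+Mx)=0. \tag{1.1}$$

The two inequalities define the feasible set $\mathcal F(q,M)$, and $(p,q,M)$ stands for the linear program of minimizing $p^Tx$ over this set. Following Mangasarian [18], Cottle and Pang [3] considered the conditions

$$MX=Y+qc^T, \tag{M1}$$

$$r^TX+s^TY\ge0, \tag{M2}$$

$$r^T(X+C)+s^T(Y+C)>0. \tag{M3}$$

Here $c,r,s$ are non-negative vectors, $C=\operatorname{diag}(c)$, and $X,Y$ are Z-matrices, that is, square matrices with no positive entry off the diagonal. Their main results can be summarized as follows.

**Theorem 1.1** ([3]). *Let $(q,M)$ be feasible and satisfy (M1)–(M3). Then it has a solution which is a linear-fractional image of the least element of a polyhedral set. This solution is optimal for $(p,q,M)$ with $p=r+M^Ts$, and it is the only optimal solution if $r^TX+s^TY>0$.*

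For a single $q$, the hypothesis cannot be weakened, because every solvable problem satisfies it. Indeed, let $x$ be a solution and $e$ the vector of ones. Take $X=-xe^T$, $Y=-(q+Mx)e^T$ and $c=e$, let $r$ be the indicator vector of $\{i:x_i=0\}$, and put $s=e-r$. Mangasarian [19] proved that (M1) and $r^TX+s^TY>0$ can both be met whenever there is a nondegenerate vertex solution.

What can be improved is the dependence of the data on $q$. If the same $X,Y,c$ serve two different vectors $q$, then $c=0$. The matrices satisfying (M1)–(M3) with $c=0$ form the class $\mathcal C$ of hidden Z-matrices [17], [2]. For $M\in\mathcal C$, every feasible problem $(q,M)$ is solved by $X\bar v$, where $\bar v$ is the least element of $\{v:Xv\ge0,\ q+Yv\ge0\}$. Pang [20] characterized $\mathcal C$ by a least-element property of this kind. The class omits even some positive definite matrices of order three (Example 2.1).

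We therefore let $X$ and $Y$ have order $N\ge n$ and consider the sets

$$V(q)=\{v\in R^N: Xv\ge0,\ Aq+Yv\ge0\}, \tag{1.2}$$

where $X,Y,A$ depend on $M$ only. We have two aims: (1) to determine the classes of integer matrices for which such a system, constructed in polynomial time, solves every solvable problem $(q,M)$; and (2) to show that general linear programs with a fixed objective can do no more. Both are achieved in Theorem 2.11. For a class of P-matrices, the necessary and sufficient condition is just that the problem be solvable in polynomial time, by any method (Corollary 2.12). Theorem 2.15 treats positive semi-definite matrices, for which the objective must in general depend on $q$.

The order $N$ is bounded by a polynomial, of large degree, in the encoding length of $M$. Thus our results enlarge the range of the least-element theory but do not give faster algorithms. They leave open whether all P-matrix problems are solvable in polynomial time.

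Three earlier constructions are close to ours. Hempel, Goulart and Lygeros [11] represent continuous piecewise affine maps by parametric linear programs. Their programs grow with the number of pieces, which here can be $2^n$. Polynomial-time algorithms can be simulated by small linear programs [5], [1], but these receive the binary digits of the input and serve only inputs of bounded length. In (1.2), the vector $q$ enters linearly and may be any real vector. Hertrich and Sering [13] obtain exact rectifier networks for real inputs from algorithms that use only affine operations and extrema, without branching. We place no such restriction on the algorithm.

Our proof uses the decomposition of Frank and Tardos [9] and an argument akin to a lemma of Goemans (see [23]). The idea of correcting faulty digit extraction by a median comes from approximation theory [16]. We also need the following known results.

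**Proposition 1.2** ([15, (1.39)]). *Given a rational $n$-vector $\alpha$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time an integer $b$ and an integer vector $a$ with $1\le b\le2^{n^2}\varepsilon^{-n}$ and $|b\alpha_i-a_i|\le\varepsilon$ for all $i$.*

**Proposition 1.3** (see [25, Theorem 10.2]). *A cone generated by rational vectors of total encoding length $L$ is defined by inequalities $h^Tq\ge0$ in which each $h$ is an integer vector of encoding length polynomial in $L$.*

Our notation is as follows. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the sum norm, and $\langle\cdot\rangle$ for binary encoding length. The operations $a^+=\max(a,0)$, $a^-=(-a)^+$ and $|a|$ act entrywise. A K-matrix (Minkowski matrix) is a nonsingular Z-matrix whose inverse is non-negative. A Z-matrix $W$ is a K-matrix if $Wd>0$ for some $d>0$ [8]. A P-matrix has positive principal minors, and then $(q,M)$ has exactly one solution for every $q$ [4].

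The set $\mathcal S(M)$ of all $q$ for which $(q,M)$ is solvable is the union of the complementary cones. Each of these is generated by choosing, for every $j$, the $j$-th column of $I$ or of $-M$. We take $M$ to be an integer matrix; the rational case follows by clearing denominators.

## 2. FORMULATIONS BY LEAST ELEMENTS

**2.1. General discussion.** The first example shows why additional variables are needed.

**Example 2.1.** The matrix

$$M=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix}$$

is positive definite, since $M+M^T=I+ee^T$. For $q=(-1,0,0)^T$ the unique solution is $(1,0,0)^T$, and $(0,1,0)^T$ is another feasible point. If the solution is to be the only optimum of $(p,q,M)$, then $p_1<p_2$. Cyclic shifts of $q$ give $p_2<p_3$ and $p_3<p_1$. So no $p$ serves all $q$, and $M\notin\mathcal C$. □

**Definition 2.2.** A *least-element formulation* of $M$ consists of rational K-matrices $X,Y$ of order $N$ and a rational $N\times n$ matrix $A$ with the following properties. Put $\hat M=YX^{-1}$ and $p^T=e^TX^{-1}$. Then, for every real $q\in\mathcal S(M)$:

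- (L1) the set $V(q)$ in (1.2) has a least element $\bar v$;
- (L2) $X\bar v$ is the unique optimal solution of $(p,Aq,\hat M)$;
- (L3) the last $n$ components of $X\bar v$ solve $(q,M)$.

A *linear programming formulation* of $M$ consists of rational data $p,E,A,B$ such that, for every $q\in\mathcal S(M)$, the program

$$\text{minimize } p^Tz\quad\text{subject to}\quad Ez=Aq,\quad z\ge0 \tag{2.1}$$

has an optimal solution, and $Bz$ solves $(q,M)$ for every optimal $z$.

In a least-element formulation, $(Aq,\hat M)$ satisfies (M1)–(M3) for all $q$ at once, with $c=0$, $r=p$ and $s=0$. We build such formulations from the following objects.

**Definition 2.3.** A *network* with input $q$ is a finite sequence of vectors $z^{(1)},z^{(2)},\dots$, called blocks, defined by

$$z^{(i)}=\big(G_iz^{(i)}+\ell_i\big)^+. \tag{2.2}$$

Here $G_i$ is a non-negative rational matrix with row sums less than one. The components of $\ell_i$ are rational linear forms, without constant terms, in $q$ and the earlier blocks. The *size* of the network is the encoding length of these data.

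By the contraction principle, (2.2) has exactly one solution, which is zero if $\ell_i=0$. A scalar block with $G_i=0$ takes the positive part of a linear form. Networks can therefore compute $\max(a,a')=a'+(a-a')^+$ and $\min(a,a')=a-(a-a')^+$.

We store each intermediate quantity $a$ in two blocks, as $a^+-a^-$, so that coefficients do not grow when networks are composed. The output of a network then has the form $Bz(q)$, where $B$ is rational and $z(q)$ lists all the blocks.

The next lemma connects networks with least elements. It is essentially the known fact that H-matrices with positive diagonal belong to $\mathcal C$ (see [21]).

**Lemma 2.4.** *From a network one can compute, in polynomial time, K-matrices $X,Y$ and a matrix $A$ such that (L1) and (L2) hold for every $q\in R^n$, with $X\bar v=z(q)$.*

Proof: Together, the equations (2.2) read $z=(Gz-Aq)^+$, where $G$ is block triangular with diagonal blocks $G_i$. This says that $z$ solves $(Aq,\hat M)$ with $\hat M=I-G$.

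The spectral radius of $|G|$ is less than one. Hence $I-|G|$ and $U=I-G^+$ have inverses which are entrywise at least $I$. Define

$$X=I-U^{-1}G^-=U^{-1}(I-|G|),\qquad Y=\hat MX=U-G^-U^{-1}G^-.$$

Both are Z-matrices. For $d=(I-|G|)^{-1}e>0$ we have

$$Xd=U^{-1}e>0,\qquad Yd=e+G^-U^{-1}e>0.$$

Consequently, any matrix $W$ whose $i$-th row, for each $i$, is the $i$-th row of $X$ or of $Y$ is a K-matrix. This includes $X$ and $Y$.

Let $\bar v=X^{-1}z(q)$. Then $\bar v\in V(q)$, and for each $i$ one of the two $i$-th constraints in (1.2) is tight at $\bar v$. Form $W$ from these rows. Every $v\in V(q)$ satisfies $W(v-\bar v)\ge0$, whence $v\ge\bar v$. This proves (L1). The substitution $z=Xv$ turns $(p,Aq,\hat M)$ into the minimization of $e^Tv$ over $V(q)$, which gives (L2). □

**2.2. The coding of rational numbers.** A network has no constant terms, so a binary digit must be represented relative to some computed quantity $u\ge0$. We say that $\beta\in\{0,1\}$ is *carried at level* $u$ if the network has computed $\beta u$. A *code of length* $l$ for a rational number $\rho$ consists of the $l$ binary digits of each of three non-negative integers $a$, $a'$ and $b-1$, where $\rho=(a-a')/b$.

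**Lemma 2.5.** *Each of the following tasks is performed by a network of polynomial size.*

*(a) Given $u$ and the inputs of a Boolean circuit carried at level $u$, carry its outputs at level $u$.*

*(b) Given a digit carried at level $u$ and a number $u'\in[0,u]$, carry the digit at level $u'$.*

*(c) Given a code of $\rho$ carried at level $u$, compute the real number $\rho u$.*

Proof: For (a), the constants are $0$ and $u$, negation is $u-\beta u$, and conjunction is $\min(\beta u,\beta'u)$. For (b), use $\min(\beta u,u')=\beta u'$.

For (c), it is enough to compute $au/b$, since $a'$ is treated in the same way. The number $au$ is a linear form in the carried digits. Write $b=1+\sum_{j=0}^{l-1}2^j\beta_j$ and consider

$$z_j=(t-2^l\beta_ju)^+\quad(0\le j<l),\qquad\text{where}\quad t=2^{-l}\Big(au+\sum_{j=0}^{l-1}2^jz_j\Big). \tag{2.3}$$

This is a block of the form (2.2), with row sums $1-2^{-l}$. Try $z_j=(1-\beta_j)au/b$. Since $\sum_j2^j(1-\beta_j)=2^l-b$, we get $t=au/b$. As $0\le t\le2^lu$, the equations (2.3) hold. By uniqueness this is their solution, and $t$ is the required number. □

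Passing from a real number to its digits is discontinuous, so a network cannot always do it correctly. We arrange that errors occur only in a prescribed range.

**Lemma 2.6.** *Let $m$ be a positive integer and $\eta$ a rational number with $0<\eta\le2^{-m}$. There is a network with inputs $a,u$, of size polynomial in $m$ and $\langle\eta\rangle$, with the following property. Suppose that $u>0$, that $|a|\le u$, and that no integer multiple $\theta$ of $2^{-m}$ in $[-1,1]$ satisfies*

$$\eta<a/u+\theta<2\eta. \tag{2.4}$$

*Then the network carries digits $\beta_0,\dots,\beta_m$ at level $u$ such that $\alpha=-1+\sum_j2^{-j}\beta_j$ satisfies $|a/u-\alpha|\le2^{1-m}$.*

Proof: Put $a_0=a+u$ and, for $j=0,\dots,m$,

$$g_j=a_j-2^{-j}u,\qquad \sigma_j=(g_j/\eta-u)^+-(g_j/\eta-2u)^+,\qquad a_{j+1}=a_j-2^{-j}\sigma_j.$$

We show by induction on $j$ that $\sigma_i=\beta_iu$ with $\beta_i\in\{0,1\}$ for $i<j$, and that

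$$0\le a_j\le(2^{1-j}+\eta)u.$$

This is clear for $j=0$. If it holds for $j$, then $g_j/u=a/u+\theta$ with $\theta=1-2^{-j}-\sum_{i<j}2^{-i}\beta_i\in[-1,1]$. By hypothesis, either $g_j\le\eta u$ or $g_j\ge2\eta u$. In the first case $\sigma_j=0$ and $a_{j+1}=a_j$. In the second, $\sigma_j=u$ and $a_{j+1}=g_j$. In both cases $0\le a_{j+1}\le(2^{-j}+\eta)u$.

Finally, $a/u-\alpha=a_{m+1}/u$ lies in $[0,2^{1-m}]$. □

**2.3. The expansion of $q$.** We now specify the maps which networks will be shown to compute.

**Definition 2.7.** A cone has *height* $H$ if it is defined by inequalities $h^Tq\ge0$ with $h$ integral and $\|h\|_1\le H$. A map $f:\mathcal D\to R^{n'}$, where $\mathcal D\subseteq R^n$, is *piecewise linear of height* $H$ if $\mathcal D$ is a union of such cones, on each of which $f$ agrees with a linear map.

Let $(f_\omega)$ be a family of maps indexed by finite data $\omega$ which specify $n,n'\le\langle\omega\rangle$. (Usually $\omega=M$.) The family is *tractable* if:

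1. $f_\omega$ is piecewise linear of height $2^{\pi(\langle\omega\rangle)}$ for a fixed polynomial $\pi$; and
2. one algorithm computes $f_\omega(t)$, for rational $t$ in the domain of $f_\omega$, in time polynomial in $\langle\omega\rangle+\langle t\rangle$.

There are only finitely many cones of a given height, and they are closed. Hence a piecewise linear map is continuous.

Fix $n$ and an integer $H\ge1$, and set

$$Q=2^{n^2}(4H)^n,\qquad \delta=\frac1{4HQ},\qquad m=\lceil\log_2(8HQ)\rceil,\qquad \Lambda=2^{m+n}Q^n.$$

An *expansion* of $q\in R^n$ is formed as in [9]. Start with $q^{(1)}=q$. As long as $u_k=\|q^{(k)}\|$ is positive, choose an integer $b_k\in[1,Q]$ and a vector $w^{(k)}$ such that $b_kw^{(k)}$ is integral and

$$\big\|q^{(k)}/u_k-w^{(k)}\big\|\le\frac1{2Hb_k}. \tag{2.5}$$

Then put $q^{(k+1)}=q^{(k)}-u_kw^{(k)}$. Note that $u_{k+1}\le u_k/(2Hb_k)$. We also define the rational vectors

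$$t^{(0)}=0,\qquad t^{(k)}=\sum_{j=1}^k\delta^jw^{(j)}.$$

Lemma 2.5 moves digits only to lower levels. It is therefore essential, in part (c) below, that the coefficient of $u_k$ depends only on $w^{(1)},\dots,w^{(k)}$.

**Lemma 2.8.** *(a) An expansion has at most $n$ steps, $\|w^{(k)}\|\le1$ for each $k$, and $q=\sum_ku_kw^{(k)}$.*

*(b) Suppose $k-1$ steps have been made and $u_k>0$. Let $\theta\in[-1,1]$ be an integer multiple of $2^{-m}$. Then, for each $i$,*

$$q_i^{(k)}/u_k+\theta=g^Tq/h^Tq$$

*for some integer vectors $g,h$ with $\|g\|_1,\|h\|_1\le\Lambda$ and $h^Tq\neq0$.*

*(c) Let $f:\mathcal D\to R^{n'}$ be piecewise linear of height $H$, and let $q\in\mathcal D$. Then every $t^{(k)}$ lies in $\mathcal D$, and*

$$f(q)=\sum_ku_ky^{(k)},\qquad\text{where}\quad y^{(k)}=\delta^{-k}\big(f(t^{(k)})-f(t^{(k-1)})\big). \tag{2.6}$$

Proof: (a) By (2.5), the integer $b_kw_i^{(k)}$ is within $1/2$ of $b_kq_i^{(k)}/u_k$. Hence $|w_i^{(k)}|\le1$. Moreover, $w_i^{(k)}=q_i^{(k)}/u_k$ whenever the latter is $0$ or $\pm1$. So the support of $q^{(k+1)}$ is a proper subset of that of $q^{(k)}$, and (a) follows.

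(b) We claim that $q^{(k)}=T_kq$, where $b_1\cdots b_{k-1}T_k$ is an integer matrix and each row of $T_k$ has sum norm at most $2^{k-1}$. Take $T_1=I$. Given $T_k$, we have $u_k=\tau^Tq$, where $\tau^T$ is a row of $T_k$ or of $-T_k$. Then $T_{k+1}=T_k-w^{(k)}\tau^T$ has the required properties.

Now let $g^T$ and $h^T$ be $2^mb_1\cdots b_{k-1}$ times $(T_k)_{i\cdot}+\theta\tau^T$ and $\tau^T$, respectively. These vectors are integral. Their sum norms are at most $2^mQ^{k-1}2^k\le\Lambda$, since $k\le n$.

(c) Take a cone of height $H$ in $\mathcal D$ which contains $q$ and on which $f$ agrees with a linear map $F$. Let $h$ be the vector of one of its defining inequalities. We show that $h^Tt^{(k)}\ge0$ for all $k$.

This is clear if all the numbers $h^Tw^{(j)}$ vanish. Otherwise let $i$ be the first index with $h^Tw^{(i)}\ne0$, so that $|h^Tw^{(i)}|\ge1/b_i$. We have

$$0\le h^Tq=u_ih^Tw^{(i)}+h^Tq^{(i+1)},\qquad |h^Tq^{(i+1)}|\le Hu_{i+1}\le\frac{u_i}{2b_i}.$$

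Therefore $h^Tw^{(i)}\ge1/b_i\ge1/Q$. It follows that $h^Tt^{(k)}=0$ for $k<i$, while for $k\ge i$

$$h^Tt^{(k)}\ge\delta^i(1/Q-2H\delta)>0.$$

So every $t^{(k)}$ lies in the chosen cone. Hence $y^{(k)}=Fw^{(k)}$, and (2.6) follows from (a). □

Call $\eta>0$ *bad for* $q$ if the open interval $(\eta,2\eta)$ contains a ratio $g^Tq/h^Tq$ with $g,h$ integral and $\|g\|_1,\|h\|_1\le\Lambda$. There are exponentially many such ratios, but they have few orders of magnitude.

**Lemma 2.9.** *Let $\Gamma=n\Lambda^n$ and $\eta_j=(2\Gamma^2)^{-j}$ for $j=1,\dots,2n^2+1$. For each real $q$, at most $n^2$ of these numbers are bad.*

Proof: Let $\mathcal H$ be the finite set of nonzero integer vectors of sum norm at most $\Lambda$. It spans $R^n$. For $i=1,\dots,n$, choose $h^{(i)}$ to minimize $|h^Tq|$ among the members $h$ of $\mathcal H$ outside the span of $h^{(1)},\dots,h^{(i-1)}$. Let $\lambda_i$ be the minimum. Then $\lambda_1\le\dots\le\lambda_n$.

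Given $h\in\mathcal H$, let $i$ be the least index such that $h$ is in the span of $h^{(1)},\dots,h^{(i)}$. By the choice of $h^{(i)}$, we have $|h^Tq|\ge\lambda_i$. Cramer's rule, applied to a nonsingular integer submatrix of order $i$, shows that the coefficients of $h$ in this basis are at most $\Lambda^n$ in absolute value. Hence

$$\lambda_i\le|h^Tq|\le\Gamma\lambda_i.$$

Every positive ratio under consideration therefore lies in one of at most $n^2$ intervals

$$[\Gamma^{-1}\lambda_i/\lambda_k,\ \Gamma\lambda_i/\lambda_k],\qquad \lambda_i,\lambda_k>0.$$

Two points of one such interval differ by a factor of at most $\Gamma^2$. Points of two different intervals $(\eta_j,2\eta_j)$ differ by a factor greater than $\Gamma^2$. So each interval of the first kind meets at most one of the second kind. □

We can now carry out the main construction.

**Theorem 2.10.** *Let $(f_\omega)$ be a tractable family. From $\omega$ one can construct, in polynomial time, a network whose output is $f_\omega(q)$ for every real $q$ in the domain of $f_\omega$.*

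Proof: Write $f=f_\omega$, and let $H$ be the height in Definition 2.7, taken to be an integer. For each $\eta$ listed in Lemma 2.9 we build a network with $n$ stages. Note that $\eta\le2^{-m}$.

Stage $k$ receives the real vector $q^{(k)}$ and, if $k>1$, codes of $w^{(1)},\dots,w^{(k-1)}$ carried at level $u_{k-1}$. It performs four steps.

1. Compute $u_k=\|q^{(k)}\|$, and move the received codes to level $u_k$ by Lemma 2.5(b).
2. Apply Lemma 2.6 to each pair $(q_i^{(k)},u_k)$, obtaining the digits of a rational vector $\alpha$.
3. By Lemma 2.5(a), run a Boolean circuit which applies Proposition 1.2 to $\alpha$ with $\varepsilon=1/(4H)$, sets $b_k=b$ and $w^{(k)}=a/b$, and computes $y^{(k)}$ from (2.6).
4. By Lemma 2.5(c), compute $u_kw^{(k)}$ and $u_ky^{(k)}$. Pass on $q^{(k+1)}=q^{(k)}-u_kw^{(k)}$ and the codes of $w^{(1)},\dots,w^{(k)}$.

The output of this network is the sum of the vectors $u_ky^{(k)}$.

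We first bound its size. The numbers $m$, $\log Q$ and $\langle\eta\rangle$ are polynomial in $\langle\omega\rangle$. So are the encoding lengths of the vectors $w^{(k)}$ and $t^{(k)}$ of any expansion. Thus, on the intended inputs, the computation in Step 3 has a polynomial time bound independent of $q$. We stop it at that bound and use codes of a fixed polynomial length. The standard simulation of a time-bounded algorithm by a Boolean circuit then supplies the circuit in polynomial time. The other steps are explicit and of polynomial size.

Now let $q$ be in the domain of $f$, and suppose that $\eta$ is not bad for $q$. We show by induction that the stages produce an expansion of $q$. Assume this for the first $k-1$ stages, and let $u_k>0$. Step 1 is valid because the levels decrease. By Lemma 2.8(b), inequality (2.4) cannot occur, so Step 2 gives $\|q^{(k)}/u_k-\alpha\|\le2^{1-m}$. Consequently,

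$$b_k\big\|q^{(k)}/u_k-w^{(k)}\big\|\le Q2^{1-m}+\frac1{4H}\le\frac1{2H},$$

which is (2.5). If instead $u_k=0$, then all the inputs of Steps 2–4 are zero. This stage and all later ones then contribute zero.

By Lemma 2.8(a), the expansion is complete after $n$ stages. By Lemma 2.8(c), the algorithm for $f$ has been called only at points of its domain, and the output is $f(q)$.

Finally, run all $2n^2+1$ networks on the same input. Each has a well-defined output, even when its $\eta$ is bad. By Lemma 2.9, at least $n^2+1$ of these outputs equal $f(q)$. Their componentwise median is therefore $f(q)$. The median is computed by sorting with pairwise minima and maxima. □

Remark. Blocks with $G_i\ne0$, which occur only in (2.3), cannot be avoided. Let $M=I+ea^T$ with $a_j=2^{j-1}$; this is a P-matrix. Where the solution $x$ has support $J$,

$$a^Tx=-\sum_{j\in J}a_jq_j\Big/\Big(1+\sum_{j\in J}a_j\Big).$$

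Every odd prime below $2^n$ occurs as a denominator. If all $G_i$ vanish, the slopes of a network lie in the ring generated by its coefficients. Each of these primes must then divide the denominator of a coefficient, so the size is exponential in $n$.

**2.4. The case where the objective is fixed.** A *selection* for $M$ is a map which assigns a solution of $(q,M)$ to each $q\in\mathcal S(M)$. The following is our main result.

**Theorem 2.11.** *For any class $\mathcal M$ of square integer matrices, the following are equivalent.*

*(a) There is a tractable family of selections $(f_M)$, $M\in\mathcal M$.*

*(b) A least-element formulation of each $M\in\mathcal M$ can be constructed from $M$ in polynomial time.*

*(c) A linear programming formulation of each $M\in\mathcal M$ can be constructed from $M$ in polynomial time.*

Proof: (a) ⇒ (b). Take the network of Theorem 2.10, and append the positive part of its output as a last block. For $q\in\mathcal S(M)$ this block equals $f_M(q)$, since $f_M(q)\ge0$. Now apply Lemma 2.4.

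(b) ⇒ (c). Add slack variables to $(p,Aq,\hat M)$.

(c) ⇒ (a). For $q\in\mathcal S(M)$, let $\zeta(q)$ be the feasible point of (2.1) which minimizes $(p^Tz,z_1,z_2,\dots)$ lexicographically. It exists because (2.1) has an optimum and $z\ge0$. Then $f_M(q)=B\zeta(q)$ is a selection. For rational $q$ it is computable in polynomial time by linear programming.

Fix $q$, and let $J$ be the support of $\zeta(q)$. No vector $d$ with $Ed=0$ and $d_j\ge0$ for $j\notin J$ can make $(p^Td,d_1,d_2,\dots)$ lexicographically negative. Otherwise a small step along $d$ would improve $\zeta(q)$.

This has two consequences. First, the columns of $E$ indexed by $J$ are linearly independent, since a dependence would supply such a $d$ with one of its two signs. Second, if $q'\in\mathcal S(M)$ and $z'\ge0$ is supported in $J$ with $Ez'=Aq'$, then $z'=\zeta(q')$. Indeed, otherwise $d=\zeta(q')-z'$ would be such a vector.

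Take a complementary cone containing $q$. Intersect it with the inverse image, under $A$, of the cone generated by the columns of $E$ indexed by $J$. The intersection contains $q$ and lies in $\mathcal S(M)$, and $f_M$ is linear on it. By Proposition 1.3, it has a height whose logarithm is polynomial in $\langle M\rangle$. So the family is tractable. □

**Corollary 2.12.** *Let $\mathcal M$ be a class of integer P-matrices. Least-element formulations of its members can be constructed in polynomial time if and only if $(q,M)$ is solvable in polynomial time for $M\in\mathcal M$ and rational $q$. The formulations are then valid for every real $q$.*

Proof: For a P-matrix, $\mathcal S(M)=R^n$ and there is exactly one selection. The generators of each complementary cone are linearly independent, so the selection is linear on that cone. Proposition 1.3 bounds the heights. Thus condition (a) of Theorem 2.11 reduces to solvability in polynomial time. □

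For the next statement, recall that $M\in P_*(\kappa)$ means that

$$\sum_i\big(x_i(Mx)_i\big)^-\le(1+4\kappa)\sum_i\big(x_i(Mx)_i\big)^+\quad\text{for all }x.$$

**Corollary 2.13.** *Least-element formulations can be constructed in polynomial time for each of the following classes of integer matrices:*

*(a) positive definite matrices, not necessarily symmetric;*

*(b) P-matrices $M$ such that $DM\in P_*(\kappa)$ for some positive diagonal $D$, with $\kappa$ bounded by a fixed polynomial in $\langle M\rangle$;*

*(c) P-matrices whose transposes belong to $\mathcal C$;*

*(d) Hessenberg P-matrices, including the tridiagonal ones.*

Proof: These are classes of P-matrices. The problem is solvable on them in polynomial time by [14], [6], [22] and [10], respectively. □

Remark. Example 2.1 shows that class (a) is not contained in $\mathcal C$. A tridiagonal P-matrix outside $\mathcal C$ is given in [10].

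**2.5. The case where $M$ is positive semi-definite.** Here a fixed objective is not always enough, whatever the number of variables.

**Example 2.14.** Let $M=ee^T$ have order two, and let $q=(-1,-1+\varepsilon)^T$. The unique solution is $(1,0)^T$ for $\varepsilon>0$ and $(0,1-\varepsilon)^T$ for $\varepsilon<0$. Hence no selection is continuous. The proof of Theorem 2.11 derives a continuous selection from any linear programming formulation, so $M$ has no such formulation. □

It suffices, however, to add the term $q^Tx$ to a multiple of the fixed objective. Symmetry of $M$ is not assumed.

**Theorem 2.15.** *From a positive semi-definite integer matrix $M$ one can construct, in polynomial time, rational K-matrices $X,Y$, rational matrices $A,B$ and a number $\Theta\ge0$ with the following property. Put $\hat M=YX^{-1}$ and $p^T=e^TX^{-1}$. For any real $q$ and any $\theta>\Theta\|q\|_1$, consider the linear program*

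$$\begin{aligned}&\text{minimize}&&q^Tx+\theta p^Tz\\&\text{subject to}&&x\in\mathcal F(q,M),\quad z\in\mathcal F(Aq,\hat M),\quad (M+M^T)x=Bz.\end{aligned} \tag{2.7}$$

*It is feasible if and only if $(q,M)$ is solvable. In that case its optimal solutions are exactly the pairs $(x,X\bar v)$, where $x$ solves $(q,M)$ and $\bar v$ is the least element of $V(q)$.*

Proof: Put $S=M+M^T$. Two solutions $x,x'$ of $(q,M)$ satisfy $(x-x')^TM(x-x')\le0$, and hence $Sx=Sx'$, as is well known [4]. Denote this common vector by $f_M(q)$.

We check that $(f_M)$ is tractable. A complementary cone has the form $\{K\xi:\xi\ge0\}$, and the corresponding solution depends linearly on $\xi$. Thus $f_M(K\xi)=K'\xi$ for all $\xi\ge0$ and some matrix $K'$. Perturbing a positive $\xi$ along the null space of $K$ shows that $K'$ vanishes on that null space. So $f_M$ is linear on the cone. Proposition 1.3 bounds the heights. For rational $q$, a solution is found in polynomial time by minimizing the convex quadratic function $x^T(q+Mx)$ over $\mathcal F(q,M)$ [14].

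Theorem 2.10 and Lemma 2.4 now give $X,Y,A,B$ with $BX\bar v=f_M(q)$ for all $q\in\mathcal S(M)$. Let $\mu\ge1$ bound the sum norms of the columns of $M$, let $\nu$ be the largest entry of $|BX|$, and set $\Theta=n\mu^n\nu$.

If (2.7) is feasible, then $(q,M)$ is feasible. It is then solvable, because $M$ is positive semi-definite [4, Theorem 3.1.2].

Conversely, let $(q,M)$ be solvable. Then $q$ is a non-negative combination of linearly independent generators of a complementary cone. By Cramer's rule, the corresponding solution $\bar x$ satisfies $\|\bar x\|_1\le n\mu^n\|q\|_1$. For every solution $x$, and in particular for $\bar x$, the pair $(x,X\bar v)$ is feasible for (2.7).

Let $(x,Xv)$ be any feasible pair. Write $y=q+Mx$ and $\bar y=q+M\bar x$. Since $v\ge\bar v$, the number $\gamma=e^T(v-\bar v)$ equals $\|v-\bar v\|_1$. The objective value at $(x,Xv)$ minus that at $(\bar x,X\bar v)$ is

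$$\Delta=q^T(x-\bar x)+\theta\gamma.$$

Using $\bar x^T\bar y=0$ and $S(x-\bar x)=BX(v-\bar v)$, we obtain

$$0\le x^T\bar y+\bar x^Ty=q^T(x-\bar x)+\bar x^TS(x-\bar x)\le q^T(x-\bar x)+\Theta\|q\|_1\gamma.$$

Hence $\Delta>0$ if $\gamma>0$. If $\gamma=0$, then $v=\bar v$ and $Sx=S\bar x$, so that $x^TMx=\bar x^TM\bar x$. In this case

$$\Delta=x^Ty-\bar x^T\bar y=x^Ty\ge0,$$

with equality exactly when $x$ solves $(q,M)$. □

Our last result applies the same construction outside complementarity. The matching polytope of the complete graph is not a projection of any polyhedron with polynomially many inequalities [24]. It is nevertheless a Minkowski difference of two such projections. In the language of Hertrich and Loho [12], its virtual extension complexity is polynomial.

**Corollary 2.16.** *For the matching polytope $P$ of a graph, there are polytopes $P'$ and $P''$ with $P+P'=P''$, each a linear image of a polyhedron defined by polynomially many constraints.*

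Proof: Let the graph have $n$ edges. The function $f(q)=\max\{q^Tx:x\in P\}$ is linear on the normal cone of each vertex of $P$. These cones are defined by differences of 0–1 vectors, so they have height $n$. Moreover, $f$ is computable in polynomial time [7]. By Theorem 2.10 and Lemma 2.4, there is a fixed vector $g$ with $f(q)=g^T\bar v$ for all $q$.

For $a\ge0$, the least element minimizes $a^Tv$ over $V(q)$. Duality gives

$$a^T\bar v=\max\{-q^TA^Ts:\ X^Tr+Y^Ts=a,\ r,s\ge0\}.$$

This value is finite for all $q$. It is therefore the support function of a polytope $P_a$, the image of the dual feasible set under $(r,s)\mapsto-A^Ts$. The identity $f(q)+(g^-)^T\bar v=(g^+)^T\bar v$ now yields $P+P_{g^-}=P_{g^+}$. □
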